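# An Akaike–Forsythe Dichotomy for Exact Three-Dimensional Subspace Conjugate Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three-dimensional subspace conjugate gradient methods add a gradient difference to the usual search plane. This paper determines what becomes of that third direction when the subspace problems are solved exactly and no restart is made. On every strictly convex quadratic, an explicit quantity is multiplied at each iteration by the cosine of an angle between two block Krylov spaces. Consequently, every infinite run either becomes asymptotically a two-term conjugate gradient iteration or collapses onto four eigenvalues of the Hessian. For suitable Hessians, each alternative holds without the other on an open set of starting data. The dichotomy extends to smooth strongly convex functions with a locally Hölder Hessian, unless infinitely many steps have a fixed order greater than one. The cosine identity and the exact worst-case local rate are obtained for every memory length.

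**Keywords:** unconstrained optimization; conjugate gradient method; subspace minimization; asymptotic behavior; convergence rate

## 1. Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Conjugate gradient (CG) methods [1,2] take their steps in the plane $\mathrm{Span}\{g_k,s_{k-1}\}$. Miele and Cantrell [3] minimized $f$ over this plane, and Yuan and Stoer [4] minimized a quadratic model over it.

Several authors have enlarged the plane. Andrei [5] added $y_{k-1}$, and Yao et al. [6] added $g_{k-1}$. The TSCG method of Huo, Yang, Wang and Yao [7] uses

$$\Omega_k=\mathrm{Span}\{g_k,s_{k-1},y_{k-1}^*\},\qquad y_{k-1}^*=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}. \tag{2}$$

These three subspaces coincide, although the models built on them differ. The authors of [7] ask whether their subspace is valuable, and they propose further work on estimating its reduced Hessian. We study the ideal that such estimates aim at, namely exact minimization over (2).

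On a quadratic, this iteration is linear CG if its first step is an exact steepest descent step. On a general function, however, it enters the nearly quadratic region with a history that was produced elsewhere. Crowder and Wolfe [8] and Powell [9] showed that such a history can destroy the finite termination of CG. We therefore allow arbitrary starting data.

Methods that discard their history have a classical asymptotic theory. Akaike [10] proved that steepest descent collapses onto two eigenvalues. Forsythe [11] proved that the limit points of CG restarted every $s$ steps involve at most $2s$ eigenvalues, and his conjecture on their convergence was settled in [12]. That theory rests on the monotonicity of the contraction ratio, which is not available when history is kept.

For methods with history, Kuruzov, Dorofeev and Gasnikov [13] proved that exact minimization over a window of fixed length is not accelerated on smooth strongly convex functions. They also showed that the plane method stays slow on some functions that are quadratic near the minimizer. These results construct slow trajectories but do not describe an arbitrary one.

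We find a monotone quantity for (2). Let $f$ be quadratic with Hessian $A$, minimizer $x^*$ and minimum $f^*$, and measure angles in the $A$-inner product. Let $\omega_k$ be the angle between $s_k$ and the CG plane. Then

$$\Lambda_k=\tan\omega_k\,\sqrt{\frac{f_{k-1}-f_k}{f_{k+1}-f^*}}\qquad\text{satisfies}\qquad \Lambda_{k+1}=\Lambda_k\cos\theta_k. \tag{3}$$

Here $\theta_k$ is the angle between $K_k=\mathrm{Span}\{x_{k-1}-x^*,x_k-x^*,g_{k-1},g_k\}$ and $K_{k+1}$.

Thus the third direction can survive only if $K_k$ moves ever more slowly, and we show that this forces $K_k$ to become invariant under $A$. On a quadratic, either the plane step asymptotically reproduces the three-dimensional step, or four steps of restarted CG would remove all but a vanishing fraction of the error. To our knowledge, no theorem of this kind was known for an unrestarted subspace method with memory. Our results concern exact minimization, and they do not cover the particular estimates and safeguards of TSCG.

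Section 2 derives the form of the search direction. Section 3 proves (3) for every memory length. Section 4 contains the dichotomy, its extensions and the sharp rate. Section 5 shows that both alternatives occur on open sets, and Section 6 concludes.

## 2. Search Direction and Step Size

### 2.1. The Exact Subspace Model

We treat the limited-memory subspaces with $m\ge1$ stored pairs (see the review [14]). The case $m=1$ is (2).

---

**Algorithm 1:** Exact subspace minimization with memory $m$

1. Choose arbitrary points $x_{-m},\dots,x_0$ with nonzero gradients, and set $k=0$.
2. If $g_k=0$, stop. Otherwise put
$$\Omega_k=\mathrm{Span}\{g_k,\ s_{k-i},\ y^*_{k-i}:1\le i\le m\}=\mathrm{Span}\{g_{k-m},\dots,g_k,\ s_{k-m},\dots,s_{k-1}\}.$$
3. Let $x_{k+1}$ minimize $f$ on $x_k+\Omega_k$. Increase $k$ by one and return to step 2.

---

A *run* is a sequence generated by Algorithm 1 that does not stop.

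**Assumption 1.** The function $f$ is strongly convex, has a Lipschitz gradient, and is twice continuously differentiable near its minimizer $x^*$.

**Assumption 2.** The Hessian of $f$ is Hölder continuous near $x^*$.

Assumption 1 is in force throughout. Let $A=\nabla^2f(x^*)$ have extreme eigenvalues $\mu\le L$, and put

$$\kappa=L/\mu,\qquad e_k=x_k-x^*,\qquad G_k=\|g_k\|^2,\qquad \langle u,v\rangle=u^TAv,\qquad |u|=\langle u,u\rangle^{1/2}.$$

Unless stated otherwise, orthogonality, angles, volumes, projections and operator norms refer to $\langle\cdot,\cdot\rangle$. Since $s_k\in\Omega_k$, optimality in step 3 gives

$$g_j^Tg_i=g_j^Ts_i=0\qquad(j\ge1,\quad 1\le j-i\le m+1). \tag{4}$$

Each iteration decreases $f$ at least as much as steepest descent. Hence $|e_k|$ tends to zero at least geometrically, and for some $C>0$,

$$|e_j|\le C|e_k|\quad(j\ge k\ge0),\qquad |e_k|\le C|s_k|. \tag{5}$$

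Let $\widehat\Omega_k=\mathrm{Span}\{g_{k-m+1},\dots,g_k,s_{k-m},\dots,s_{k-1}\}$ be the search space without the oldest gradient. Let $\hat x_{k+1}$ minimize $f$ on $x_k+\widehat\Omega_k$, and let $\omega_k$ be the angle between $s_k$ and $\widehat\Omega_k$. For $m=1$, the space $\widehat\Omega_k$ is the CG plane. Finally, put

$$K_k=\Omega_k+\mathrm{Span}\{e_k\}=\mathrm{Span}\{e_j,g_j:k-m\le j\le k\},\qquad \ell_k=L^{-1}\|(I-P_k)AP_k\|,$$

where $P_k$ is the projection onto $K_k$. Thus $\ell_k=0$ exactly when $K_k$ is $A$-invariant.

### 2.2. Form of the Direction

In this subsection and in Section 3, $f$ is quadratic. Each statement there uses only the finitely many iterates that occur in it. Now $g_k=Ae_k$, so for nonnegative indices (4) reads

$$\langle e_j,g_i\rangle=0\quad(1\le|j-i|\le m+1),\qquad \langle e_j,s_i\rangle=0\quad(1\le j-i\le m+1). \tag{6}$$

For $k\ge m$, the vectors $s_{k-m},\dots,s_k,e_{k+1}$ are therefore an orthogonal basis of

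$$W_k=\mathrm{Span}\{e_{k-m},\dots,e_{k+1}\}.$$

Comparison with steepest descent gives $|s_k|^2\ge G_k^2/|g_k|^2\ge G_k/L$. Hence

$$|e_k|^2=|s_k|^2+|e_{k+1}|^2,\qquad |e_k|\le\sqrt\kappa\,|s_k|. \tag{7}$$

Write $s_k=\alpha_kd_k$ with $\alpha_k=|s_k|^2/G_k$, and define $\sigma_k,\delta_k,t_k$ by

$$d_k=-g_k+\sigma_k+\delta_k,\qquad \sigma_k=\frac{G_k}{G_{k-1}}d_{k-1},\qquad t_k=g_k+d_k. \tag{8}$$

Thus $\delta_k$ is the correction to the Fletcher–Reeves direction, and $t_k=\sigma_k+\delta_k$ for $k\ge1$. Also $|d_k|=G_k/|s_k|$ and $|\sigma_k|=G_k/|s_{k-1}|$.

**Lemma 1.** For $k\ge m$, let $N_k=\mathrm{Span}\{t_{k-m},\delta_{k-m+1},\dots,\delta_{k-1}\}$. Then $\delta_k\in N_k$, and $K_k=W_k\oplus N_k$ is an orthogonal sum.

**Proof of Lemma 1.** Let $k-m\le j\le k$. By (6), $\langle g_j,s_j\rangle=-G_j$, and $\langle g_j,s_{j-1}\rangle=G_j$ if $j>k-m$. The vector $g_j$ is orthogonal to the other basis vectors of $W_k$. Its component orthogonal to $W_k$ is therefore $t_j$ for $j=k-m$, and $\delta_j$ otherwise. In particular, $N_k\perp W_k$.

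By (8), the span $R$ of $g_{k-m},\dots,g_{k-1},s_{k-m},\dots,s_{k-1}$ equals $N_k\oplus\mathrm{Span}\{s_{k-m},\dots,s_{k-1}\}$. The nonzero vector $s_k$ is orthogonal to $R$ and lies in $\Omega_k=R+\mathrm{Span}\{g_k\}$. Hence $\Omega_k=R\oplus\mathrm{Span}\{s_k\}$, which gives $K_k=W_k\oplus N_k$. Since $g_k\in K_k$, we obtain $\delta_k\in N_k$. $\square$

## 3. A Monotone Quantity and Its Descent Property

### 3.1. The Cosine Identity

For $k\ge m$, define

$$V_k=\mathrm{vol}\left(\frac{\delta_{k-m+1}}{|\sigma_{k-m+1}|},\dots,\frac{\delta_k}{|\sigma_k|}\right),\qquad \Lambda_k=V_k\frac{|s_k|}{|e_{k+1}|}, \tag{9}$$

where vol is the square root of the Gram determinant. By (7), $V_k\le\sqrt\kappa\,\Lambda_k$.

**Theorem 1.** Let $f$ be quadratic and $k\ge m\ge1$. If $\Lambda_k=0$, then $\Lambda_{k+1}=0$. If $\Lambda_k>0$, then $K_k$ and $K_{k+1}$ have dimension $2m+2$, and

$$\Lambda_{k+1}=\Lambda_k\cos\theta_k,\qquad\text{where}\quad \sin\theta_k=\|P_k-P_{k+1}\|,\quad 0\le\theta_k\le\pi/2.$$

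**Proof of Theorem 1.** Put $i=k-m+1$ and $M=\mathrm{Span}\{\delta_{i+1},\dots,\delta_k\}$, so that $M=\{0\}$ if $m=1$. A bar denotes projection onto $M^\perp$.

The vector $\sigma_i\in W_k$ is orthogonal to $\delta_i$ and to $M$. Hence $\bar t_i=\sigma_i+\bar\delta_i$ is a nonzero orthogonal sum. Since $N_{k+1}=M\oplus\mathrm{Span}\{\bar t_i\}$, Lemma 1 gives $\bar\delta_{k+1}=\gamma\bar t_i$ for a scalar $\gamma$.

Let $h$ be the component of $d_{k+1}$ orthogonal to $e_{k+1}$, and let $r$ be the component of $\sigma_i$ orthogonal to $\bar t_i$. The corresponding right triangles give

$$|h|=|d_{k+1}|\frac{|e_{k+2}|}{|e_{k+1}|},\qquad |r|=\frac{|\sigma_i|\,|\bar\delta_i|}{|\bar t_i|}.$$

The vector $\sigma_i$ is a multiple of $s_{k-m}=e_{k-m+1}-e_{k-m}$. By (6), it is orthogonal to $g_{k+1}$, $\sigma_{k+1}$ and $e_{k+1}$. Taking its inner product with (8) at index $k+1$ yields

$$\langle h,\sigma_i\rangle=\langle\delta_{k+1},\sigma_i\rangle=\gamma|\sigma_i|^2.$$

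Moreover, $h\in W_{k+1}$ is orthogonal to $\bar t_i\in N_{k+1}$, so $\langle h,\sigma_i\rangle=\langle h,r\rangle$. Let $\theta$ be the angle between the lines of $h$ and $r$, chosen arbitrarily if one of them vanishes. Then

$$|\bar\delta_{k+1}|=|\gamma|\,|\bar t_i|=|h|\,\frac{|\bar\delta_i|}{|\sigma_i|}\cos\theta. \tag{10}$$

Since $|h|/|\sigma_{k+1}|=|s_k||e_{k+2}|/(|s_{k+1}||e_{k+1}|)$, this can be written as

$$\frac{|\bar\delta_{k+1}|}{|\sigma_{k+1}|}\frac{|s_{k+1}|}{|e_{k+2}|}=\frac{|\bar\delta_i|}{|\sigma_i|}\frac{|s_k|}{|e_{k+1}|}\cos\theta.$$

Multiplying by the volume of the vectors $\delta_j/|\sigma_j|$, $i<j\le k$, gives $\Lambda_{k+1}=\Lambda_k\cos\theta$.

It remains to identify $\theta$ when $\Lambda_k>0$. In that case $\delta_i,\dots,\delta_k$ form a basis of $N_k$, and $r\ne0$. The space $H=\mathrm{Span}\{s_i,\dots,s_k,e_{k+1}\}\oplus N_{k+1}$ has dimension $2m+1$. Because $\mathrm{Span}\{\sigma_i,\bar\delta_i\}=\mathrm{Span}\{\bar t_i,r\}$, Lemma 1 gives the orthogonal sums

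$$K_k=H\oplus\mathrm{Span}\{r\},\qquad K_{k+1}=H\oplus\mathrm{Span}\{h\}.$$

Therefore $\|P_k-P_{k+1}\|=\sin\theta$. $\square$

### 3.2. Consequences for the Search Direction

The next lemma shows that $\Lambda_k$ controls the use of the oldest gradient. It also identifies (9) with (3).

**Lemma 2.** For $k\ge2m-1$, we have $\prod_{j=k-m+1}^k\tan\omega_j\le\sqrt\kappa\,\Lambda_k$. If $m=1$, then

$$\Lambda_k=\tan\omega_k\frac{|s_{k-1}|}{|e_{k+1}|},\qquad |x_{k+1}-\hat x_{k+1}|\le\sqrt\kappa\,\Lambda_k|e_{k+1}|. \tag{11}$$

**Proof of Lemma 2.** Let $M_j=\mathrm{Span}\{\delta_{j-m+1},\dots,\delta_{j-1}\}$, and let $\delta_j'$ be the component of $\delta_j$ orthogonal to $M_j$. By (8) and Lemma 1,

$$\widehat\Omega_j=\mathrm{Span}\{s_{j-m},\dots,s_{j-1}\}\oplus M_j\oplus\mathrm{Span}\{d_j-\delta_j'\}$$

is an orthogonal sum. Since $d_j$ is orthogonal to $\delta_j'$ and to the first two summands,

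$$\tan\omega_j=\frac{|\delta_j'|}{|d_j|}=\frac{|\delta_j'|}{|\sigma_j|}\frac{|s_j|}{|s_{j-1}|}.$$

Gram–Schmidt orthogonalization gives $\prod_{j=k-m+1}^k|\delta_j'|/|\sigma_j|\le V_k$, with equality for $m=1$. The product of the tangents is thus at most $\Lambda_k|e_{k+1}|/|s_{k-m}|$, again with equality for $m=1$. By (7), this is at most $\sqrt\kappa\,\Lambda_k$.

Finally, $\hat x_{k+1}-x_k$ is the projection of $s_k$ onto $\widehat\Omega_k$. Hence $|x_{k+1}-\hat x_{k+1}|=|s_k|\sin\omega_k$, and $|s_k|\le\sqrt\kappa\,|s_{k-1}|$ completes (11). $\square$

For $m=1$, any failure of invariance forces a definite decrease of $\Lambda_k$.

**Lemma 3.** If $m=1$ and $k\ge1$, then

$$\Lambda_{k+2}\le\Lambda_k\exp\left(-\frac{\ell_k^2}{12(1+\kappa\Lambda_k^2)}\right). \tag{12}$$

**Proof of Lemma 3.** We may assume $\Lambda_{k+1}>0$. Put $B=L^{-1}(I-P_k)A$, so that $\|B\|\le1$. We bound $B$ on each summand of

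$$K_k=\mathrm{Span}\{s_{k-1}\}\oplus\mathrm{Span}\{e_k,e_{k+1}\}\oplus\mathrm{Span}\{\delta_k\}.$$

It vanishes on the first, because $As_{k-1}=g_k-g_{k-1}\in K_k$. Its norm on the second is at most $\sin\theta_k$, because $A$ maps that summand into $K_{k+1}$.

For the third, take $h$ and $r$ from the proof of Theorem 1. Since $h\in\mathrm{Span}\{e_{k+1},e_{k+2}\}$, we have $Ah\in K_{k+2}$, and so $|Bh|\le(\sin\theta_k+\sin\theta_{k+1})|h|$. The angle between the lines of $h$ and $r$ is $\theta_k$, whence

$$|Br|\le(2\sin\theta_k+\sin\theta_{k+1})|r|.$$

The unit vector $r/|r|$ lies in $\mathrm{Span}\{s_{k-1},\delta_k\}$, and its component along $\delta_k$ has length $(1+V_k^2)^{-1/2}$. Summing the squared bounds gives

$$\ell_k^2\le\sin^2\theta_k+(1+V_k^2)(2\sin\theta_k+\sin\theta_{k+1})^2\le6(1+\kappa\Lambda_k^2)(\sin^2\theta_k+\sin^2\theta_{k+1}).$$

Now apply Theorem 1 twice and use $\cos\theta\le\exp(-\tfrac12\sin^2\theta)$. $\square$

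## 4. Convergence Analysis

### 4.1. The Dichotomy

We say that a run *collapses to dimension $p$* if $\dim K_k=p$ for large $k$, every limit point of $(K_k)$ is $A$-invariant, and $A$ has the same $p$ eigenvalues, counted with multiplicity, on all these limit points.

If $A$ has simple eigenvalues, this means that $K_k$ converges to the span of $p$ fixed eigenvectors. In all cases, $e_k\in K_k$ implies $q(A)e_k=o(|e_k|)$ for one polynomial $q$ of degree $p$ with $q(0)=1$. On a quadratic, $p$ steps of CG restarted at $x_k$ would then leave an error $o(|e_k|)$.

**Lemma 4.** Suppose that $\dim K_k=p$ for large $k$, that $\|P_k-P_{k+1}\|\to0$, and that every limit point of $(K_k)$ is $A$-invariant. Then the run collapses to dimension $p$.

**Proof of Lemma 4.** A bounded sequence of matrices whose increments tend to zero has a connected set of limit points. On this set, the characteristic polynomial of the restriction of $A$ is continuous and takes finitely many values. It is therefore constant. $\square$

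**Theorem 2.** Let $f$ be a strictly convex quadratic and $m=1$. Every run has at least one of the following properties:

**(a)** The third direction dies out, that is, $\|x_{k+1}-\hat x_{k+1}\|=o(\|x_{k+1}-x^*\|)$.

**(b)** The run collapses to dimension four.

More precisely, (a) holds if $\lim\Lambda_k=0$, and (b) holds otherwise. For any $\varepsilon,\eta>0$, the number of indices $k\ge1$ with both $\Lambda_k\ge\varepsilon$ and $\ell_k\ge\eta$ is at most

$$2+24(1+\kappa\Lambda_1^2)\,\eta^{-2}\max\{0,\ln(\Lambda_1/\varepsilon)\},$$

whatever the dimension $n$.

**Proof of Theorem 2.** By Theorem 1, $\Lambda_k$ decreases to a limit. If the limit is zero, (11) gives (a). If it is positive, then $\theta_k\to0$ by Theorem 1 and $\ell_k\to0$ by (12), so Lemma 4 gives (b).

At each counted index, (12) gives $\Lambda_{k+2}\le\Lambda_k\exp\big(-\eta^2/(12(1+\kappa\Lambda_1^2))\big)$. Multiply these inequalities over all but the last of any finite set of counted indices of one parity. At the last one $\Lambda_k\ge\varepsilon$, so the set has at most half the stated number of elements. $\square$

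### 4.2. General Functions

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $m=1$. Every run satisfies (a), (b), or

**(c)** for some $\eta>0$, the inequality $\|e_{k+1}\|\le\|e_k\|^{1+\eta}$ holds for infinitely many $k$.

**Proof of Theorem 3.** Suppose that (c) fails, and put $\varepsilon_k=|e_k|$. By (5), $\ln\varepsilon_{k+1}/\ln\varepsilon_k\to1$.

Call a sequence *moderate* if, for every $\eta>0$, it eventually lies between $\varepsilon_k^\eta$ and $\varepsilon_k^{-\eta}$. Call it *negligible* if it is $O(\varepsilon_k^\eta)$ for some $\eta>0$, and write $\approx$ for equality up to a negligible term. Negligible sequences are summable, and they remain negligible after multiplication by moderate ones.

For each $k$, divide all errors, steps and gradients with indices $k-3,\dots,k+3$ by $\varepsilon_k$, keeping their names. Their lengths are moderate by (5). Assumption 2 gives $g_j\approx Ae_j$.

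*Step 1: the search spaces are nondegenerate.* For $k-1\le j\le k+2$, (4) gives

$$\langle g_{j-1},s_{j-2}\rangle\approx g_{j-1}^Ty_{j-2}=\|g_{j-1}\|^2,\qquad \langle s_{j-1},s_{j-2}\rangle\approx y_{j-1}^Ts_{j-2}=0.$$

Hence the distance from $g_{j-1}$ to the line of $s_{j-1}$ is moderate. The vector $g_j$ is orthogonal to both in the Euclidean sense, so $\mathrm{vol}(g_j,g_{j-1},s_{j-1})$ is moderate. By Cramer's rule, negligible changes of these generators cause a negligible change of the projection onto their span.

*Step 2: comparison with a quadratic iteration.* For a unit vector $v\in\Omega_j$,

$$\langle e_{j+1},v\rangle=(Ae_{j+1}-g_{j+1})^Tv\approx0.$$

Since $e_{j+1}-e_j\in\Omega_j$, the vector $e_{j+1}$ differs negligibly from the component of $e_j$ orthogonal to $\Omega_j$. In particular, $K_j$ has dimension four and generators of moderate volume.

Apply Algorithm 1 to $\frac12x^TAx$ from the starting pair $(e_{k-2},e_{k-1})$. By Step 1 and induction, its next four iterates differ negligibly from $e_k,\dots,e_{k+3}$, so they are nonzero. The same argument compares the two plane minimizers.

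*Step 3: passage to the limit.* Define $\Lambda_k$ for the given run by (8) and (9), and put $\sin\theta_k=\|P_k-P_{k+1}\|$. All denominators in these formulas are moderate. Thus $\Lambda_k,\Lambda_{k+1},\Lambda_{k+2},P_k,P_{k+1}$ differ negligibly from their counterparts in the quadratic iteration.

Theorem 1 now yields $\Lambda_{k+1}\approx\Lambda_k\cos\theta_k$. The errors are summable, so $\Lambda_k$ has a finite limit. If the limit is zero, (11) and Step 2 give (a). If it is positive, then $\theta_k\to0$. In that case (12) holds up to $o(1)$, so $\ell_k\to0$, and Lemma 4 gives (b). $\square$

### 4.3. Longer Memory

For $m\ge2$, our dichotomy needs a lower bound on the contraction ratios, and its first alternative is weaker.

**Theorem 4.** Let $f$ be a strictly convex quadratic and $m\ge1$, and suppose that a run has $\inf_k|e_{k+1}|/|e_k|>0$. Then $\min\{\omega_{k-m+1},\dots,\omega_k\}\to0$, or the run collapses to dimension $2m+2$.

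**Proof of Theorem 4.** If $\Lambda_k\to0$, apply Lemma 2. Otherwise $\theta_k\to0$, and $V_k$ is bounded away from zero. By Lemma 4, it suffices to show that every limit $K$ of a subsequence $K_{k_\nu}$ is invariant.

Pass to a further subsequence along which $e_{k_\nu+j}/|e_{k_\nu}|$ converges for every $j\ge-m$. Denote the limiting objects by $e_j,\sigma_j,\delta_j,t_j,W_j,N_j$. The limiting errors, steps and vectors $\sigma_j$ are nonzero. For $j\ge0$, the vectors $\delta_{j-m+1},\dots,\delta_j$ form a basis of $N_j$. Since $\theta_k\to0$, we have $K=W_j\oplus N_j$ for all $j\ge0$, and $K$ contains every $e_j$ and $Ae_j$.

The vector $t_{j-m+1}$ belongs to $N_{j+1}$. It does not belong to $N_j$, because its component $\sigma_{j-m+1}$ is nonzero and orthogonal to $N_j$. Therefore

$$N_j\cap N_{j+1}=\mathrm{Span}\{\delta_{j-m+2},\dots,\delta_j\}.$$

Independence and induction give $N_0\cap\dots\cap N_l=\mathrm{Span}\{\delta_{l-m+1},\dots,\delta_0\}$ for $l\le m$. For $l=m$ this is $\{0\}$.

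A vector of $K$ orthogonal to all the $e_j$ lies in every $N_j$, and hence is zero. Thus the $e_j$ span $K$, and $AK\subseteq K$. $\square$

### 4.4. The Sharp Local Rate

Let $T(\rho)=(\rho^{|i-j|})_{i,j=0}^{m+1}$ be the Kac–Murdock–Szegő matrix [15], with extreme eigenvalues $\tau_-(\rho)\le\tau_+(\rho)$. The Perron–Frobenius theorem shows that $\tau_+$ is strictly increasing. The Schur product theorem and $T(\rho\rho')=T(\rho)\circ T(\rho')$ show that $\tau_-$ is nonincreasing. Their ratio increases from $1$ to $\infty$ on $[0,1)$, so there is a unique $\rho_m(\kappa)$ at which it equals $\kappa$.

The upper bound below uses exponentially weighted sums of quadratic inequalities, as in [16]. Rotating slow trajectories also appear in [8,13].

**Theorem 5.** Under Assumption 1, every run satisfies

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho_m(\kappa).$$

For every $\kappa>1$, equality holds for a quadratic in dimension at most $2m+2$ with suitable starting points. For $m=1$, it also holds for a $C^\infty$ function with an exact steepest descent first step, and

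$$\frac{\rho_1\sqrt{\rho_1^2+8}}{\rho_1^2+2}=\frac{\kappa-1}{\kappa+1},\qquad \rho_1(\kappa)=1-\frac{9}{2\kappa}+O(\kappa^{-2}). \tag{13}$$

**Proof of Theorem 5.** *Upper bound.* Suppose that the upper limit $R<1$ exceeds $\rho_m(\kappa)$. By (4), (5) and $g_k=Ae_k+o(|e_k|)$, for $0\le i<j\le m+1$ we have

$$\langle e_{k+i},Ae_{k+j}\rangle=o(|e_k|^2),\qquad \langle e_{k+i},e_{k+j}\rangle=|e_{k+j}|^2+o(|e_k|^2).$$

For $\rho\in(R,1)$, put $z_k=\rho^{-k}e_k$ and $S_J=\sum_{k\ge J}|z_k|^2<\infty$. For a Euclidean unit vector $p\in\mathbb R^{m+2}$, put $v_k=\sum_jp_jz_{k+j}$. As $J\to\infty$, uniformly in $p$ and $\rho$,

$$\sum_{k\ge J}|v_k|^2=p^TT(\rho)p\;S_J+O(|z_J|^2)+o(S_J),$$

$$\sum_{k\ge J}\langle v_k,Av_k\rangle=\sum_{k\ge J}\langle z_k,Az_k\rangle+O(|z_J|^2)+o(S_J).$$

Use $\mu|v|^2\le\langle v,Av\rangle\le L|v|^2$ with the two extreme eigenvectors of $T(\rho)$. This gives

$$(\mu\tau_+-L\tau_-)S_J\le O(|z_J|^2)+o(S_J).$$

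The coefficient on the left is at least its positive value at $\rho=R$. Hence $S_J\le C|z_J|^2$ for large $J$, with $C>1$ independent of $\rho$. It follows that $S_{J+1}\le(1-1/C)S_J$, so $R\le\rho\sqrt{1-1/C}$. Letting $\rho\downarrow R$ gives a contradiction.

*Attainment.* Take $\rho=\rho_m(\kappa)$ and $T=T(\rho)$, and put

$$X=\frac{\kappa T-\tau_+I}{\kappa-1},\qquad Y=\frac{\tau_+I-T}{\kappa-1}.$$

These Toeplitz matrices are nonzero, positive semidefinite and singular. They satisfy $X+Y=T$ and $X+\kappa Y=\tau_+I$.

Choose $\xi_0,\dots,\xi_{m+1}$ with Euclidean Gram matrix $X$. The Toeplitz property allows a linear relation among them to be shifted until it ends at $\xi_{m+1}$. Hence $\xi_j\mapsto\xi_{j+1}$ defines an orthogonal map of $\mathrm{Span}\{\xi_0,\dots,\xi_m\}$. Use it to define $\xi_k$ for all integers $k$, and construct $\zeta_k$ from $Y$ in the same way.

On the direct sum of the two spaces, set $A=I\oplus\kappa I$ and $x_k=e_k=\rho^k(\xi_k,\kappa^{-1/2}\zeta_k)$. Then (6) holds for all indices, so $e_{k+1}$ is orthogonal to $\Omega_k$ and to $s_k$. Moreover, $K_k$ contains $(\xi_j,0)$ and $(0,\zeta_j)$ for $k-m\le j\le k$, and is thus the whole space. Therefore $\Omega_k=e_{k+1}^\perp\ni s_k$, and the sequence is a run with $|e_k|=\rho^k$.

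*The case $m=1$.* Here $\tau_\pm=1+\frac12\rho^2\pm\frac12\rho\sqrt{\rho^2+8}$, which gives (13). The extreme eigenvectors have the forms $(1,-a,1)$ and $(1,-a',1)$ with $a\ne a'$. Thus $\xi_{k-1}+\xi_{k+1}=a\xi_k$ and $\zeta_{k-1}+\zeta_{k+1}=a'\zeta_k$. It follows that $g_k\in W_k$, so $\delta_k=0$ and $s_0\in\mathrm{Span}\{g_0,s_{-1}\}$.

Choose $\bar x=x_0-ts_{-1}$ with $t$ so large that $-s_{-1}^T\bar x>\sup_{k\ge0}(-s_{-1}^Tx_k)$. For large $t'$, the vector $w=-t's_{-1}-A\bar x$ satisfies $w^T\bar x>b>\sup_{k\ge0}w^Tx_k$ for some $b>0$. Take a smooth convex function $\psi$ with bounded second derivative that vanishes on $(-\infty,b]$ and has $\psi'(w^T\bar x)=1$.

For $f(x)=\frac12x^TAx+\psi(w^Tx)$, we have $\nabla f(\bar x)=-t's_{-1}$. Exact steepest descent from $\bar x$ therefore reaches $x_0$, and Algorithm 1 continues with $x_1,x_2,\dots$. $\square$

**Remark 1.** The upper-bound argument also applies to exact minimization over the CG plane. Use $p=(1,\pm w,1)$ with $w^2=2+2\rho^2$. The two sums of $\langle v_k,Av_k\rangle$ agree up to $o(S_J)$, and $p^TTp=2w(w\pm2\rho)$. With $r=(\kappa-1)/(\kappa+1)$, this gives the bound $r/\sqrt{2-r^2}=1-4/\kappa+O(\kappa^{-2})$, which Ovtchinnikov [17] obtained for eigenvalue problems. By (13), the third direction improves the worst-case exponent by a factor of at most $9/8+o(1)$ as $\kappa\to\infty$.

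## 5. Examples

In this section $m=1$ and $f(x)=\frac12x^TAx$. We show that neither alternative of Theorem 2 can be removed by excluding a null set of starting pairs.

**Proposition 1.** For every even $n\ge6$, there are a matrix $A$ and a nonempty open set of starting pairs that generate runs for which (a) holds at a geometric rate and (b) fails.

**Proof of Proposition 1.** Fix $\rho\in(0,1)$. The Poisson measure $(1-\rho^2)\,d\vartheta/(2\pi(1+\rho^2-2\rho\cos\vartheta))$ has cosine moments $\rho^j$. Let $\cos\vartheta_l\in(-1,1)$ and $w_l>0$ be the nodes and weights of its $n/2$-point Gauss rule in the variable $\cos\vartheta$. On $\mathbb C^{n/2}=\mathbb R^n$, put

$$\lambda_l=1+\rho^2-2\rho\cos\vartheta_l,\qquad A=\mathrm{diag}(\lambda_l),\qquad e_k=\rho^k\big(\sqrt{w_l/\lambda_l}\,\exp(\mathrm ik\vartheta_l)\big)_l.$$

Exactness of the rule gives (6), and $s_k=-g_k+\rho^2s_{k-1}$. This is therefore a run with $\Lambda_k=0$.

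For an arbitrary starting pair, let $D_{k,l}=\det_l(g_k,d_k)/G_k$, where $\det_l$ is the determinant of the components in the $l$th eigenplane. Since $g_{k+1}=g_k+\alpha_kAd_k$, we have $\det_l(g_{k+1},d_k)=\det_l(g_k,d_k)$. Hence $D_{k,l}\ne0$ implies $g_{k+1}\ne0$, and (8) gives

$$D_{k+1,l}-D_{k,l}=\det{}_l(g_{k+1},\delta_{k+1})/G_{k+1}.$$

The vectors $d_j,\sigma_j,\delta_j$ are mutually orthogonal, so $|d_j|\le|g_j|$. Equation (10), which remains valid if $e_{k+2}=0$, now yields $|\delta_{k+1}|\le\sqrt\kappa\,\Lambda_k|g_{k+1}|$. Thus

$$|D_{k+1,l}-D_{k,l}|\le C\Lambda_k. \tag{14}$$

On the run above, $\min_l|D_{1,l}|=3\eta>0$, and the search spaces have dimension three. Nearby starting pairs therefore have $\min_l|D_{1,l}|\ge2\eta$ and arbitrarily small $\Lambda_1$.

An invariant subspace containing two vectors with all $\det_l\ne0$ must be $\mathbb R^n$. Since $g_k,d_k\in K_k$ and $\dim K_k\le4$, compactness gives $\eta'>0$ such that $\min_l|D_{k,l}|\ge\eta$ implies $\ell_k\ge\eta'$. As long as this condition holds, (12) gives $\Lambda_k\le C'\Lambda_1q^k$ with fixed $C'$ and $q<1$. For small $\Lambda_1$, the sum of the increments (14) is less than $\eta$. By induction the condition holds for all $k$, which proves both assertions. $\square$

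The next proof uses two classical results.

* **Moser's theorem** [18, §§32–34]. Let an analytic area-preserving map have an elliptic fixed point whose multipliers are not roots of unity of order at most four and whose first Birkhoff coefficient is nonzero. Then every neighborhood of the point contains an annulus around it in which this map, and every sufficiently close analytic area-preserving map, has an invariant curve encircling the point.
* **The reduction principle** [19, §2.8]. Let a fixed point of a smooth map have no multiplier outside the closed unit disk. If it is Lyapunov stable within a center manifold, then it is Lyapunov stable.

**Proposition 2.** For every $n\ge5$, there are a matrix $A$ and a nonempty open set of starting pairs that generate runs for which (b) holds and (a) fails.

**Proof of Proposition 2.** *Step 1: coordinates in dimension four.* Take $A=\mu I_2\oplus LI_2$ with $L=1/\mu=\exp b$ and $b>0$. Put $u_k=e_k/|e_k|$, $a_k=\langle u_k,Au_k\rangle$ and $c_k=|e_{k+1}|/|e_k|$.

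For $z\in\{\mu,L\}$, the form $\langle(A-z)\cdot,\cdot\rangle$ vanishes on one eigenplane and is definite on the other. Let $w_k(z)$ be the signed area spanned by the components of $u_k,u_{k+1}$ in the latter plane, measured with the absolute value of this form.

By (6), the Gram matrix of the form on $u_{k-1},u_k,u_{k+1}$ has diagonal entries $a_j-z$, adjacent entries $-zc_{k-1}$ and $-zc_k$, and corner entries $-zc_{k-1}c_k$. Its minors of order two give

$$w_k(z)^2=(a_k-z)(a_{k+1}-z)-z^2c_k^2,\qquad w_{k-1}(z)w_k(z)=zc_{k-1}c_ka_k. \tag{15}$$

If both areas $w_{k-1}$ are positive, then $K_k=\mathbb R^4$, so $e_k\notin\Omega_k$ and $c_k>0$. Both areas $w_k$ are then positive too. Define

$$\frac{a_k-\mu}{L-a_k}=\exp(X_k-b),\qquad \frac{w_k(\mu)^2}{\mu c_k^2}=\exp(Y_k+Z_k),\qquad \frac{w_k(L)^2}{Lc_k^2}=\exp(Y_k-Z_k),$$

and let $F_b(x)=\ln\frac{1+\exp(x+b)}{\exp x+\exp b}$. Then $\ln a_k=F_b(X_k)$, and (15) becomes

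$$X_{k+1}=-X_k+Z_k-b+F_{b+Z_k}(Y_k),\qquad Y_{k+1}=-Y_k+2F_b(X_{k+1}),\qquad Z_{k+1}=-Z_k. \tag{16}$$

The triple $(X_k,Y_k,Z_k)$ determines $a_k,a_{k+1},c_k$, and hence the Gram matrices of $u_k,u_{k+1}$ in both planes. It gives smooth coordinates on the pairs that satisfy (6) and have positive areas, modulo scaling and rotations of the two planes.

*Step 2: a stable cycle.* Two steps of (16) preserve $Z$ and the area in $(X,Y)$. Put $Z=tb$. Since $F_b(x)=b\tanh(x/2)+O(b^2)$, the two-step map is

$$(X,Y)\mapsto(X,Y)+b(-\partial_Y\mathcal H,\partial_X\mathcal H)+O(b^2),\qquad \mathcal H=8\ln\cosh\tfrac X2+4\ln\cosh\tfrac Y2+2tY.$$

For $t=0$, we have $\mathcal H=X^2+Y^2/2-X^4/24-Y^4/48+\cdots$. There are no cubic terms and the quartic part is negative, so the first Birkhoff coefficient of this center is nonzero. Fix a small $t>0$ for which this remains true.

For small $b$, the implicit function theorem gives a nearby fixed point of the map. Taking the logarithm in the Lie group of area-preserving 3-jets shows that its 3-jet is that of the time-$b$ flow of a Hamiltonian $\mathcal H+O(b)$. Its rotation angle and first Birkhoff coefficient are therefore each of the form $b(c+O(b))$ with $c\ne0$.

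Fix such a small $b$. Moser's theorem, applied also at nearby values of the conserved variable $Z$, shows that the fixed point is Lyapunov stable in $(X,Y,Z)$.

On the corresponding run, two steps multiply the error by $c_0c_1$ and rotate each eigenplane. By the Gram matrices in Step 1, the cosines of the rotation angles have modulus $zc_0c_1/|a_0-z|$. This is $O(b)$, because $c_k=O(b)$ by (15) and $|a_0-z|$ has order $b$. Hence both rotations have nonreal eigenvalues.

*Step 3: further eigenvalues.* Write this run as $e_{k+1}=p_k(A)e_k+q_k(A)e_{k-1}$, where $p_k,q_k$ are polynomials of degree at most one, with period two in $k$. The signed area of consecutive errors in the eigenplane of $z$ is multiplied by $-q_k(z)$. Since $Z_k\ne Z_{k-1}$, we have $q_k(\mu)\ne q_k(L)$. Thus $q_k$ has degree one, and $\omega_k\ne0$.

Let $M(\lambda)$ be the two-step transfer matrix of this recurrence with $A$ replaced by $\lambda$, divided by $c_0c_1$. Its determinant $q_0(\lambda)q_1(\lambda)/(c_0c_1)^2$ has degree two. At $\lambda=\mu$ and $\lambda=L$, its eigenvalues are those of the rotations above. Hence $\det M-1$ has simple zeros at these two points. For $\lambda$ close to $\mu$ on one side, $M(\lambda)$ therefore has nonreal eigenvalues of modulus less than one.

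Append $n-4$ such eigenvalues to $A$. On starting pairs modulo scaling and the two rotations, the two-step map is smooth near the fixed point, and it commutes with sign changes of the new coordinates. Its multipliers are those of the blocks $M(\lambda)$, the three multipliers of modulus one from Step 2, and zeros. The zeros arise because every pair is mapped to a pair satisfying (6).

The manifold of Step 1 is thus a center manifold, and the fixed point is stable by the reduction principle. Nearby starting pairs generate runs with $\omega_k$ bounded away from zero. Since $|x_{k+1}-\hat x_{k+1}|=|s_k|\sin\omega_k$, (7) shows that (a) fails. Theorem 2 then gives (b). $\square$

## 6. Conclusions and Prospect

On a quadratic, exact minimization over $\mathrm{Span}\{g_k,s_{k-1},y_{k-1}^*\}$ obeys the identity $\Lambda_{k+1}=\Lambda_k\cos\theta_k$. The third direction can therefore remain in use only when the problem becomes effectively four-dimensional. The same holds under Assumptions 1 and 2, apart from runs with infinitely many steps of a fixed superlinear order. The worst-case local factor is $1-9/(2\kappa)+O(\kappa^{-2})$, so exact knowledge of the reduced Hessian does not by itself produce acceleration.

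Three questions remain open. The first is how likely each alternative is for a given Hessian. The second is whether the ratio condition in Theorem 4 can be removed for $m\ge2$. The third is whether some inexpensive estimate of the reduced Hessian preserves the monotonicity of $\Lambda_k$.
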